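# The Limits of Agglomerative Homogeneity Pursuit for 3D Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how close latent groups of 3D point clouds can be before agglomerative clustering stops recovering them exactly. We consider $n\asymp N^\nu$ point clouds, $\nu>0$, observed with independent Gaussian noise at $N$ common, well-spread locations. They form a fixed number of groups of comparable size, whose mean functions have $s\ge2$ bounded derivatives and are at least $\omega$ apart in $L^1$. We allow any linkage computed from the data of the two clusters being compared. If $\omega\ll(N^2\log n)^{-s/(4s+3)}$, then in the worst case the first merge is asymptotically no better than a random pair. We construct a linkage that recovers all groups once $\omega$ is of larger order. For reducible linkages built on a fixed seminorm, which include single, complete, average and Ward linkage, the best possible rate is $(N^2/\log n)^{-s/(4s+3)}$. The algorithm of Dong et al. (2026) attains it when run with undersmoothed splines of full approximation order and a common penalty. That algorithm can therefore be improved within the agglomerative class by a factor of order $(\log n)^{2s/(4s+3)}$ and no more, whereas a known method outside the class gains a power of $N$.

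## 1 Introduction

Imaging studies record a noisy signal at many locations of an irregular three-dimensional region, once for each subject, and the subjects often fall into unobserved groups. Dong et al. (2026) recover such groups by smoothing each point cloud with trivariate splines and applying complete linkage to the $L^1$ distances between the fits. Chen (2019) and Vogt and Linton (2020) use similar procedures for regression curves.

Dong et al. assume that the separation $\omega$ between the group mean functions is fixed. Their argument compares $\omega$ with the estimation error for one subject, which is at best of order $(\log N/N)^{s/(2s+3)}$ for $N$ locations and smoothness $s$. This leaves open what their algorithm really needs. It also leaves open whether another smoother, distance or linkage could profit from a large number $n$ of subjects.

The closest earlier work concerns particular linkages and distances. For Gaussian mixtures in dimension $J$, concentration of Euclidean distances gives recovery at separation about $J^{1/4}$ (Arora and Kannan, 2005), and Borysov et al. (2014) study standard hierarchical methods as $J$ grows. For independent Gaussian similarity scores, Ghoshdastidar et al. (2019) show that a signal-to-noise ratio of order $\sqrt{\log n}$ suffices for single and complete linkage. They prove its necessity for single linkage. Spectral and semidefinite methods need less separation (Vempala and Wang, 2004; Giraud and Verzelen, 2019; Ndaoud, 2022). We know of no statistical lower bound covering all dissimilarities and linkages. The usual indistinguishability argument cannot give a sharp one, because the full sample does determine the groups at the relevant separations.

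We make three contributions, all for Gaussian errors under the assumptions of Section 3. They involve the rates

$$
\omega_-=\Big(\frac1{N^2\log n}\Big)^{s/(4s+3)},\qquad
\omega_+=\Big(\frac{\log n}{N^2}\Big)^{s/(4s+3)} .
$$

First, when $\omega=o(\omega_-)$, every linkage that uses only the two clusters being compared can be made to err at its first merge. Second, we construct such a linkage that succeeds when $\omega/\omega_-\to\infty$, so the lower bound is sharp, including its logarithm. Third, we show that $\omega_+$ is the optimal rate over all fixed seminorms and reducible linkages, and that the algorithm of Dong et al. attains it with suitable splines and tuning.

Section 2 describes the model and the procedures. Section 3 states the results, and Section 4 discusses their scope. The proofs are in Appendix A.

## 2 Model and Estimation Methodology

Let $\Omega\subset\mathbb R^3$ be a fixed bounded polyhedral domain with given locations $\boldsymbol p_1,\dots,\boldsymbol p_N$. For an unknown partition $\mathcal G_1,\dots,\mathcal G_K$ of $\{1,\dots,n\}$, we observe

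$$
Y_{ij}=g_k(\boldsymbol p_j)+\varepsilon_{ij},\qquad i\in\mathcal G_k,\quad 1\le j\le N .
$$

Write $Y_i,\varepsilon_i\in\mathbb R^N$ for the data and errors of subject $i$, and $\mathbf f$ for the vector of values of a function $f$ at the locations. The Euclidean norm is $\|\cdot\|$, and $\ell=\log n$.

Fix an integer $d\ge1$ and put $s=d+1$. Let $\mathcal F$ consist of the continuous functions on $\Omega$ whose weak derivatives of orders $0,\dots,s$ are bounded by one.

### 2.1 Agglomerative Rules

A *linkage* assigns a real number $L(A,B)=L(B,A)$ to disjoint clusters $A$ and $B$. It may be any measurable function of the unordered collections $\{Y_i\}_{i\in A}$ and $\{Y_i\}_{i\in B}$. It may also depend on $n,N,K,s,\omega,\Omega$ and the locations.

The corresponding *agglomerative rule* starts from singletons and repeatedly merges the two clusters with the smallest linkage. Ties are broken lexicographically by the smallest indices of the clusters. The rule *recovers the groups* if the true partition appears at some stage. Lower bounds for this event apply however the number of groups is selected.

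We call a rule *classical* if it has two further properties.

1. $L(\{i\},\{i'\})$ is a strictly increasing function of $\psi(Y_i-Y_{i'})$, for a nonrandom, nonzero seminorm $\psi$ on $\mathbb R^N$.
2. The rule is *reducible*: whenever it merges $A$ and $B$, every other current cluster $B'$ satisfies $L(A\cup B,B')\ge\min\{L(A,B'),L(B,B')\}$.

Single, complete, average and Ward linkage are reducible (Murtagh, 1983).

### 2.2 Penalized Splines with Complete Linkage

Let $\mathcal S_d^r(\triangle)$ be the space of $C^r$ splines of degree $d$ on a triangulation $\triangle$ of $\Omega$ with longest edge $|\triangle|$. Let $\mathcal E(q)$ be the integral of the squared Frobenius norm of the Hessian of $q$, summed over the tetrahedra. Dong et al. fit subject $i$ by minimizing $\|Y_i-\mathbf q\|^2+h_i\mathcal E(q)$ over $q\in\mathcal S_d^r(\triangle)$.

With a common penalty $h_i=h$, the fitted vector is $SY_i$. Here $S$ is symmetric, has eigenvalues in $[0,1]$, and has rank at most $\dim\mathcal S_d^r(\triangle)$. Their rule, called TPST-AC, is then the classical rule

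$$
L(A,B)=\max_{i\in A,\,i'\in B}\widehat\Pi(i,i'),\qquad
\widehat\Pi(i,i')=N^{-1}\|S(Y_i-Y_{i'})\|_1 .
$$

### 2.3 A Seeded Linkage

For each large $J$, piecewise Taylor expansion on a triangulation of size of order $J^{-1/3}$ gives a subspace $V(J)\subset\mathbb R^N$ with

$$
\dim V(J)\le J,\qquad \sup_{f\in\mathcal F}\operatorname{dist}\{\mathbf f,V(J)\}\le C\sqrt N J^{-s/3}. \tag{1}
$$

Take $J=\lceil\omega_-^{-3/s}\rceil$, which is $o(N)$, and put $J_0=\lceil J/\ell^3\rceil$ and $M=\lceil\ell^3\rceil$. Let $P_0$ be the orthogonal projection onto $V(J_0)$. Let $P_1$ be an orthogonal projection of rank $J$ such that $P_0P_1=0$ and the range of $P_0+P_1$ contains $V(J)$. Define the similarities

$$
T_{ii'}=\frac{\langle P_1Y_i,P_1Y_{i'}\rangle-\frac12\|P_0(Y_i-Y_{i'})\|^2+\operatorname{rank}P_0}{\sqrt J},
\qquad \bar T(i,A)=\frac1{|A|}\sum_{i'\in A}T_{ii'} .
$$

The *cores* of a cluster $A$ are built greedily. Let $\mathcal C_2(A)$ be the pair in $A$ with the largest similarity. Given $\mathcal C_m(A)$, put

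$$
x_m(A)=\max_{i\in A\setminus\mathcal C_m(A)}\bar T(i,\mathcal C_m(A)),
$$

and add the maximizer to obtain $\mathcal C_{m+1}(A)$. The maximizers are almost surely unique. With $\Phi$ the standard normal distribution function, the *seeded linkage* is

$$
L(A,\{i\})=\begin{cases}
2-\Phi\{\bar T(i,A)\},&|A|=1,\\
1-\Phi\{\bar T(i,A)\},&2\le|A|\le M,\\
0,&|A|>M\ \text{ and }\ \bar T(i,\mathcal C_M(A))\ge x_M(A)-\ell^{-1/2},
\end{cases}
$$

and $L=2$ in all other cases.

The rule thus merges the most similar pair, grows it one subject at a time, and uses the resulting core to collect further members. Only then does it start another cluster.

## 3 Asymptotic Theory

Limits are taken as $N\to\infty$. The letters $c,C$ denote positive constants that do not depend on $N$, the rule, the mean functions or the partition. We use the following assumptions.

- **(C1)** $g_1,\dots,g_K\in\mathcal F$.
- **(C2)** The errors $\varepsilon_{ij}$ are independent standard normal variables.
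- **(C3)** $K\ge2$ is fixed, $n\asymp N^\nu$ for some $\nu>0$, and $\min_k|\mathcal G_k|\ge c_0n$ for a fixed $c_0\in(0,1/K)$.
- **(C4)** For some $c_1>0$ and all $f\in\mathcal F$, we have $N^{-1}\|\mathbf f\|_1\ge c_1\int_\Omega|f|-(\log N/N)^{1/2}$.
- **(C5)** The triangulations are quasi-uniform, and each $f\in\mathcal F$ has a spline $q\in\mathcal S_d^r(\triangle)$ with $\|f-q\|_\infty\le C|\triangle|^s$ and $\mathcal E(q)\le C$.

Let $\Theta(\omega)$ be the set of mean functions and partitions that satisfy (C1), (C3) and

$$
\min_{k\ne k'}\int_\Omega|g_k-g_{k'}|\ge\omega .
$$

**Remark 1.** The lower bounds use only (C1)–(C3), so they hold for arbitrary locations.

Assumption (C4) holds with probability tending to one for independent locations with a common density at least $c_1$. Indeed, $\{|f|:f\in\mathcal F\}$ has supremum-norm entropy $O(t^{-3/s})$ at radius $t$, and $3/s<2$. Its empirical means therefore converge uniformly at rate $N^{-1/2}$ (van der Vaart and Wellner, 1996, Section 2.7).

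Assumption (C5), used only in Theorem 4, is the usual requirement of full approximation order. For $r=0$ it follows from Lagrange interpolation.

Theorem 1 gives the barrier for all agglomerative rules.

**Theorem 1.** *Under (C1)–(C3), suppose that $\omega=o(\omega_-)$. Then every sequence of agglomerative rules satisfies*

$$
\liminf_{N\to\infty}\ \sup_{\Theta(\omega)}\mathbb P(\text{the first merge joins subjects from different groups})\ge1-\frac1K .
$$

*In particular, its worst-case probability of recovering the groups is at most $1/K+o(1)$.*

**Remark 2.** With equal group sizes, $1-1/K$ is the limiting error probability of a random pair. The theorem covers nonlinear smoothers, penalties chosen for each subject by cross-validation, and centroid or likelihood-based linkages. It does not cover dissimilarities learned from the whole sample, such as distances between principal component scores.

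Theorem 2 shows that the barrier is attained.

**Theorem 2.** *Under (C1)–(C4), suppose that $\omega/\omega_-\to\infty$. Stop the seeded rule when no linkage is smaller than $2$. With probability tending to one, uniformly over $\Theta(\omega)$, it returns the true partition.*

**Remark 3.** The seeded rule uses $s$ but neither $K$ nor $\omega$, so it also recovers the number of groups. Its advantage is that it merges two singletons only $K$ times, each time choosing the best of order $n^2$ pairs.

Theorem 3 shows that classical rules need a larger separation, because they make many merges of singletons.

**Theorem 3.** *Under (C1)–(C3), for every $\kappa\in(0,2/3)$ there is $c>0$ with the following property. If $\omega\le c\,\omega_+$, then for every sequence of classical rules there are configurations in $\Theta(\omega)$ under which, with probability tending to one, at least $n^\kappa$ merges join two singletons from different groups. In particular, the probability of recovery tends to zero.*

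Theorem 4 shows that TPST-AC attains this second bound.

**Theorem 4.** *Under (C1)–(C5), take $|\triangle|\asymp\omega_+^{1/s}$ and a common penalty $0<h\le N\omega_+^2$. There is $C$ such that, if $\omega\ge C\omega_+$, then TPST-AC recovers the groups with probability tending to one, uniformly over $\Theta(\omega)$.*

**Remark 4.** This triangulation is finer than the one that is best for estimating a single mean function. The rate $\omega_+$ is smaller than the estimation rate $(\log N/N)^{s/(2s+3)}$ by a power of $N$. The proof does not need $\widehat\Pi$ to estimate the true distances accurately.

Together, the four theorems measure the room for improvement.

**Corollary 5.** *Under (C1)–(C5), the optimal separation rate for exact recovery is $\omega_+$ among classical rules and $\omega_-$ among all agglomerative rules. Their ratio is $(\log n)^{2s/(4s+3)}$.*

**Remark 5.** Other methods do polynomially better. Giraud and Verzelen (2019, Theorem 1) implies the following for independent Gaussian vectors with identity covariance in dimension at most $J$, under (C3). Relaxed $K$-means recovers the groups with probability $1-O(n^{-2})$ if the squared distances between the means exceed $C\{\ell+(J\ell/n)^{1/2}\}$.

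Apply this to the projections onto $V(J)$ with $J\asymp(nN^2/\ell)^{3/(4s+3)}$. By (1) and (C4), recovery holds when

$$
\omega\ge C\Big\{\Big(\frac{\log n}{nN^2}\Big)^{s/(4s+3)}+\Big(\frac{\log n}{N}\Big)^{1/2}\Big\}.
$$

For every $\nu>0$, this is smaller than $\omega_-$ by a power of $N$.

## 4 Conclusion

In the Gaussian model, the algorithm of Dong et al. is rate-optimal among classical rules once it is undersmoothed. Redesigning the linkage gains a power of $\log n$ and no more. A polynomial gain for exact recovery requires leaving the class of Section 2.1, for example by pooling the subjects before comparing them.

Our upper bounds assume Gaussian errors and known smoothness, and we do not claim them under the weaker moment condition of Dong et al. Our lower bounds concern exact recovery and leave open the separation needed to classify most subjects correctly. For complete linkage with an arbitrary dissimilarity, the results place the optimal rate between $\omega_-$ and $\omega_+$ without identifying its logarithmic factor.

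## Appendix A: Proofs

### A.1 A Least Favorable Family

We use the random-sign construction of nonparametric testing (Ingster and Suslina, 2003). Let $\omega\le\omega_+$. Fix a nonzero smooth function $\varphi$ supported in $(0,1)^3$, with derivatives of orders $0,\dots,s$ bounded by $1/K$.

For small $\varrho$, the domain contains $2J$ disjoint cubes of side $\varrho$, where in this subsection $J\asymp\varrho^{-3}$. Keep $J$ of them that contain at most $N/J$ locations each. Let $\varphi_b$ be the translate of $\varrho^s\varphi(\cdot/\varrho)$ to the $b$th cube. For signs $\sigma\in\{-1,1\}^J$, put

$$
f_\sigma=\sum_b\sigma_b\varphi_b,\qquad g_k=kf_\sigma .
$$

These functions lie in $\mathcal F$ and are at least $c\varrho^s$ apart in $L^1$. Choose $\varrho$ so that $c\varrho^s=\omega$. Then $J$ grows at least as a power of $n$. The vectors $\boldsymbol\varphi_b$ are orthogonal and satisfy $\|\boldsymbol\varphi_b\|^2\le\tau/\sqrt J$, where $\tau=N\varrho^{2s}/\sqrt J$. Moreover,

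$$
\tau\sqrt\ell\asymp(\omega/\omega_-)^{(4s+3)/(2s)},\qquad
\tau/\sqrt\ell\asymp(\omega/\omega_+)^{(4s+3)/(2s)}. \tag{A.1}
$$

For $z\in[-K,K]^n$, let $\mathbb P_z$ be the law under which $\sigma$ is uniform and $Y_i=z_i\mathbf f_\sigma+\varepsilon_i$. Thus $\mathbb P_0$ is pure noise. The first lemma compares these laws on a bounded number of subjects, even for rare events.

**Lemma A.1.** *Fix integers $m,a\ge1$. There is $C$ such that, for large $N$, every $z$ and every $[0,1]$-valued function $u$ of at most $m$ subjects satisfy*

$$
e^{-C\tau\sqrt\ell}\,\mathbb E_0u-n^{-a}\le\mathbb E_zu\le e^{C\tau\sqrt\ell}\,\mathbb E_0u+n^{-a}.
$$

*Proof.* The likelihood ratio of the subjects concerned is

$$
\Lambda=\prod_b e^{-\lambda_b/2}\cosh(\sqrt{\lambda_b}\,\zeta_b),\qquad
\lambda_b=\|\boldsymbol\varphi_b\|^2\sum_i z_i^2\le \frac{mK^2\tau}{\sqrt J}.
$$

The sum is over those subjects, and the $\zeta_b$ are independent standard normal under $\mathbb P_0$. Since $\tau\le C\sqrt\ell$, we have $\mathbb E_0\Lambda^2=\prod_b\cosh\lambda_b\le n^{C'}$ for a constant $C'$.

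The inequality $|\log\cosh y-y^2/2|\le y^4/12$ gives

$$
|\log\Lambda|\le\frac12\Big|\sum_b\lambda_b(\zeta_b^2-1)\Big|+\frac{C\tau^2}J\sum_b\zeta_b^4 .
$$

By Bernstein's inequality, the first term is at most $C(\tau\sqrt\ell+\tau\ell/\sqrt J)$ except with probability $n^{-2a-C'}/2$. By Markov's inequality with high moments, $J^{-1}\sum_b\zeta_b^4\le4$ except with probability smaller than any power of $1/J$.

Hence $|\log\Lambda|\le C\tau\sqrt\ell$ outside an event of $\mathbb P_0$-probability at most $n^{-2a-C'}$. By Cauchy–Schwarz, that event has $\mathbb P_z$-probability at most $n^{-a}$. Both inequalities follow. ∎

### A.2 Proof of Theorem 1

The first merge depends on all $n$ subjects, so Lemma A.1 does not apply to it directly. We approximate it through a count whose limiting law is determined by its moments. This is similar in spirit to the theorem of Bazzi (2009) that limited independence fools DNF formulas, which we do not use.

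Attach independent uniform tags $U_i$ and put $X_i=(Y_i,U_i)$. Order the pairs $\{i,i'\}$ lexicographically by

$$
\big(L(\{i\},\{i'\}),\ \min(U_i,U_{i'}),\ \max(U_i,U_{i'})\big).
$$

There are almost surely no ties. Let $\mathcal A$ be the event that $\{1,2\}$ comes first. We show that, for any sequence of vectors $z$,

$$
\mathbb P_z(\mathcal A)\ge\{1-o(1)\}\binom n2^{-1}. \tag{A.2}
$$

The bound is then uniform in $z$ and, by symmetry, holds for every pair. Take $z$ to be the labels of $K$ groups whose sizes differ by at most one. Summing over pairs, the first pair joins different groups with probability at least $1-1/K-o(1)$. The same holds conditionally on some value of $\sigma$ and some ordering of the tags. Renumbering the subjects in that order gives the required element of $\Theta(\omega)$.

*Step 1: discarding pairs that are unlikely to come first.* Let $\phi_m(x,y)$ be the $\mathbb P_0$-probability that $\{x,y\}$ comes first in a sample consisting of $x$, $y$ and $m$ further subjects. By exchangeability, $\mathbb E_0\phi_m(X_1,X_2)=\binom{m+2}2^{-1}$.

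Now set $m=n-2$ and $m'=\lfloor m/2\rfloor$. Considering two disjoint subsamples shows that $\phi_m\le\phi_{m'}^2$. Fix $\eta\in(0,1/100)$ and let $G=\{\phi_m(X_1,X_2)\ge\eta\}$. Outside $G$ we have $\phi_m\le\sqrt\eta\,\phi_{m'}$. Since $\binom n2\le4\binom{m'+2}2$,

$$
\mathbb E_0(\phi_m\mathbf 1_G)\ge(1-4\sqrt\eta)\binom n2^{-1}. \tag{A.3}
$$

In particular, $\mathbb P_0(G)\ge n^{-2}$.

*Step 2: a count with controlled moments.* Throughout this step, condition on a value $(X_1,X_2)=(x,y)$ in $G$. Call $w$ and $w'$ *adjacent* if $\{w,w'\}$ precedes $\{x,y\}$. Define $B$ by $2e^{-B/3}=\eta^2$. Call $w$ *heavy* if it is adjacent to $x$ or $y$, or if a new subject is adjacent to it with $\mathbb P_0$-probability greater than $B/m$.

Among subjects $3,\dots,n$, let $W_1$ count the heavy subjects and let $W_2$ count the adjacent pairs of nonheavy subjects. Put $W=W_1+W_2$. Then $W=0$ implies $\mathcal A$, and $\mathcal A$ implies $W_2=0$.

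Split these subjects into two halves, each of size at least $m/3$. Given that one half contains a heavy subject, $\mathcal A$ has probability at most $(1-B/m)^{m/3}\le e^{-B/3}$. Thus $\mathbb P_0(\mathcal A,W_1>0\mid x,y)\le\eta^2$, and

$$
\mathbb P_0(W=0\mid x,y)\ge(1-\eta)\phi_m(x,y)\ge\eta/2 . \tag{A.4}
$$

A nonheavy subject has at most $B$ neighbors in expectation. Hence $\operatorname{Var}W_t\le(1+2B)\mathbb E_0W_t$ for $t=1,2$. Chebyshev's inequality and (A.4) then give $\mathbb E_0W_t\le2(1+2B)/\eta$.

Expand $W^k$ into products of $k$ indicators. Classify the products by the type of each factor and by the equalities among their at most $2k$ indices. There are at most $2^k(2k)^{2k}$ classes. Each class defines a graph on its distinct indices, and its total expectation is at most a product over the connected components.

- A component containing a factor of $W_1$ contributes zero unless it is a single vertex. It therefore contributes at most $\mathbb E_0W_1$.
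- Any other component, with $v\ge2$ vertices, contributes at most $3B^{v-2}\mathbb E_0W_2$. To see this, keep a spanning tree and remove leaves until one edge remains. Each leaf has at most $m$ choices of index and conditional probability at most $B/m$.

Consequently, uniformly over $(x,y)$ in $G$,

$$
\mathbb E_0(W^k\mid x,y)\le(C_\eta k)^{2k},\qquad k\ge1 . \tag{A.5}
$$

*Step 3: changing the measure.* For fixed $k\ge0$, the variable $W^k\mathbf 1_G$ is a sum of at most $n^{2k}$ indicators, each involving at most $2k+2$ subjects. Integrate out the tags and apply Lemma A.1 with $a=2k+3$. Since $\tau\sqrt\ell\to0$ by (A.1),

$$
\mathbb E_z(W^k\mathbf 1_G)=\{1+o(1)\}\mathbb E_0(W^k\mathbf 1_G)+O(n^{-3}).
$$

It follows that $\mathbb P_z(G)/\mathbb P_0(G)\to1$ and that $\mathbb E_z(W^k\mid G)-\mathbb E_0(W^k\mid G)\to0$ for every $k$.

By (A.5), every subsequence has a further subsequence along which both conditional laws of $W$ converge, together with all their moments. The two limits have the same moments $\mu_k\le(C_\eta k)^{2k}$. Carleman's criterion says that a law on $[0,\infty)$ is determined among such laws by its moments if $\sum_k\mu_k^{-1/(2k)}=\infty$. The limits therefore coincide. As $W$ is integer-valued,

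$$
\mathbb P_z(W=0\mid G)-\mathbb P_0(W=0\mid G)\to0 .
$$

The second probability is at least $\eta/2$. Using (A.3) and (A.4), we obtain

$$
\mathbb P_z(\mathcal A)\ge\{1-o(1)\}\,\mathbb P_0(G,W=0)
\ge\{1-o(1)\}(1-\eta)(1-4\sqrt\eta)\binom n2^{-1}.
$$

Letting $\eta\downarrow0$ proves (A.2). ∎

### A.3 Proof of Theorem 2

Here $J,J_0,M$ are as in Section 2.3, so $N\omega_-^2\asymp\sqrt{J/\ell}$. All bounds are uniform over $\Theta(\omega)$.

*Step 1: expanding the similarities.* Put

$$
a_k=\frac{\|P_1\mathbf g_k\|^2}{\sqrt J},\qquad
\Delta_{kk'}=\|(P_0+P_1)(\mathbf g_k-\mathbf g_{k'})\|,\qquad
\delta=\min_{k\ne k'}\frac{\Delta_{kk'}^2}{4\sqrt J}.
$$

By (1), $\|P_1\mathbf g_k\|^2\le CNJ_0^{-2s/3}\le C\sqrt J\,\ell^{2s}$. By (1) and (C4), $\Delta_{kk'}\ge c\sqrt N\omega$ for $k\ne k'$. Hence $\Gamma:=\delta\sqrt\ell\ge c(\omega/\omega_-)^2\to\infty$.

Let $e_i=P_1\varepsilon_i/\|P_1\varepsilon_i\|$ and $Z_{ii'}=\sqrt J\langle e_i,e_{i'}\rangle$. By rotation invariance, the $Z_{ii'}$ are pairwise independent, with density proportional to $(1-y^2/J)_+^{(J-3)/2}$. Let $\bar F$ be their upper tail function. The logarithmic derivative of the density is at most $-y/2$ on $[0,\sqrt J)$, and the density is at least $ce^{-y^2}$ for $y^2\le J/2$. Therefore, for large $N$,

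$$
\bar F(y+u)\le e^{-yu/2}\bar F(y)\quad(y,u\ge0),\qquad
\bar F(\sqrt\ell/2)>n^{-1/2}. \tag{A.6}
$$

For distinct $i\in\mathcal G_k$ and $i'\in\mathcal G_{k'}$, write

$$
T_{ii'}=\frac{a_k+a_{k'}}2-\frac{\Delta_{kk'}^2}{2\sqrt J}+Z_{ii'}+R_{ii'} .
$$

The remainder consists of terms linear in the errors, a centered chi-squared variable with at most $J_0$ degrees of freedom, and the effect of normalizing $P_1\varepsilon_i$ and $P_1\varepsilon_{i'}$. By (A.6) and Gaussian and chi-squared tail bounds, with probability at least $1-n^{-5}$ we have $|Z_{ii'}|\le C\sqrt\ell$ and

$$
|R_{ii'}|\le\frac{C\sqrt\ell}{\sqrt J}\Big(\sqrt\ell+\sqrt{J_0}+\|P_1\mathbf g_k\|+\|P_1\mathbf g_{k'}\|+\Delta_{kk'}\Big)
=o(\ell^{-1/2})+C\Delta_{kk'}\sqrt{\ell/J}.
$$

For $k\ne k'$, this is at most $\Delta_{kk'}^2/(4\sqrt J)$, because $\Gamma\to\infty$ and $\Delta_{kk'}^2/\ell\to\infty$. Thus, outside an event of probability at most $n^{-3}$, all pairs satisfy

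$$
\begin{aligned}
&|Z_{ii'}|\le C\sqrt\ell,\\
&|T_{ii'}-a_k-Z_{ii'}|\le\ell^{-1/2}/8&&(k=k'),\\
&T_{ii'}\le(a_k+a_{k'})/2-\delta+Z_{ii'}&&(k\ne k').
\end{aligned}\tag{A.7}
$$

For a set $A$ of $m\le M$ subjects, let $\bar Z(i,A)$ be the average of $Z_{ii'}$ over $i'\in A$. Put $v(A)=m^{-1}\|\sum_{i'\in A}e_{i'}\|$. Under (A.7),

$$
v(A)^2\le 1/m+C\sqrt{\ell/J}\le2/m .
$$

If $i\notin A$ and $A$ is chosen without using $Y_i$, then $\bar Z(i,A)/v(A)$ has tail function $\bar F$ conditionally on the other subjects.

Write $\mathcal C_m^k=\mathcal C_m(\mathcal G_k)$ and $x_m^k=x_m(\mathcal G_k)$. Say that $k$ *dominates* $k'\ne k$ if $a_{k'}\le a_k+\delta/2$. The conclusions of Steps 2–4 hold with probability tending to one.

*Step 2: the seeds.* Let $\bar F(y_*)=n^{-2}$ and $u=\min(\delta/8,1)$. By (A.6), $n^2\bar F(y_*+u)\to0$ and $n^2\bar F(y_*-u)\to\infty$. A union bound shows that all $Z_{ii'}\le y_*+u$. Pairwise independence and Chebyshev's inequality show that each group contains a pair with $Z_{ii'}\ge y_*-u$.

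Hence the largest similarity $t_{kk'}$ between groups $k$ and $k'$ satisfies

$$
|t_{kk}-a_k-y_*|\le\delta/4,\qquad
t_{kk'}\le(a_k+a_{k'})/2+y_*-3\delta/4\quad(k\ne k').
$$

In any union of groups, the most similar pair therefore lies within one group, and that group dominates the others in the union.

*Step 3: growing the cores.* We claim that

$$
\bar T(i,\mathcal C_m^k)<x_m^k\quad\text{whenever } 2\le m\le M,\ i\in\mathcal G_{k'},\ \text{and }k\text{ dominates }k'. \tag{A.8}
$$

We use the exchangeability argument behind the sampling lemma of Gärtner and Welzl (2001). Fix $k$ and set

$$
y_m=\frac{x_m^k-a_k+\ell^{-1/2}/8}{v(\mathcal C_m^k)},\qquad q_m=\bar F(y_m).
$$

Add an independent subject $0$ to group $k$. Given the original data, the event $\bar Z(0,\mathcal C_m^k)>v(\mathcal C_m^k)y_m$ has probability $q_m$. If it occurs and (A.7) holds for the pairs involving $0$, then $\bar T(0,\mathcal C_m^k)>x_m^k$. This forces $0\in\mathcal C_{m+1}(\mathcal G_k\cup\{0\})$, which by exchangeability has probability $(m+1)/(|\mathcal G_k|+1)$.

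Therefore $\mathbb Eq_m\le Cm/n$. By Markov's inequality and (A.6), $y_m\ge\sqrt\ell/2$ for all $m\le M$, except with probability $O(M^2n^{-1/2})$.

Under (A.7), a violation of (A.8) requires $\bar Z(i,\mathcal C_m^k)\ge x_m^k-a_k+3\delta/4$, and hence

$$
\bar Z(i,\mathcal C_m^k)/v(\mathcal C_m^k)\ge y_m+\delta\sqrt m/3 .
$$

Condition on data of group $k$ for which $y_m\ge\sqrt\ell/2$. By (A.6), the last event has probability at most $q_me^{-\Gamma\sqrt m/12}$. Taking expectations and summing over $i$ and $m$ gives at most $C\sum_{m\ge2}me^{-\Gamma\sqrt m/12}\to0$. This proves (A.8).

*Step 4: completing the groups.* If $i\notin\mathcal C_M^k$, then $\mathcal C_M^k=\mathcal C_M(\mathcal G_k\setminus\{i\})$, and the latter set is chosen without using $Y_i$. A union bound gives $|\bar Z(i,\mathcal C_M^k)|\le C\sqrt{\ell/M}=O(1/\ell)$ for all such $i$ and $k$. By (A.7),

$$
\begin{aligned}
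&|\bar T(i,\mathcal C_M^k)-a_k|\le\ell^{-1/2}/4&&(i\in\mathcal G_k\setminus\mathcal C_M^k),\\
&\bar T(i,\mathcal C_M^k)\le a_k-\delta/2&&(i\in\mathcal G_{k'},\ k\text{ dominates }k').
\end{aligned}
$$

In particular, $|x_M^k-a_k|\le\ell^{-1/2}/4$. Any cluster $A$ with $\mathcal C_{M+1}^k\subseteq A\subseteq\mathcal G_k$ has $\mathcal C_M(A)=\mathcal C_M^k$ and $x_M(A)=x_M^k$. It thus has linkage $0$ with each remaining member of $\mathcal G_k$, and linkage $2$ with each member of a dominated group.

*Step 5: running the rule.* Suppose that the current clusters are singletons and complete groups, and that each complete group dominates all unfinished groups. This holds initially.

By Step 4, all linkages involving a complete group equal $2$. By Step 2, the next merge forms $\mathcal C_2^k$ for a group $k$ that dominates the other unfinished groups. By Step 3, the following merges form $\mathcal C_3^k,\dots,\mathcal C_{M+1}^k$. By Step 4, this cluster then absorbs exactly the rest of $\mathcal G_k$, which restores the hypothesis.

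After $K$ rounds the partition is the true one and all linkages equal $2$. ∎

### A.4 Proof of Theorem 3

In high dimension, close pairs tend to share a few central points, called hubs (Radovanović et al., 2010). The next lemma limits this effect for every seminorm.

We use two published facts. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$, and let $u$ be a smooth, positive, log-concave probability density with respect to $\gamma$. First, $u\gamma$ satisfies the Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ (Bakry et al., 2014). Second, if $u\gamma$ is centered and satisfies that inequality, then Fathi et al. (2016, Theorem 1) give

$$
\int u\log u\,d\gamma\le\frac14\int\frac{\|\nabla u\|^2}{u}\,d\gamma . \tag{A.9}
$$

**Lemma A.2.** *Let $E\subset\mathbb R^N$ be convex with $E=-E$, and let $X,X'$ be independent with law $\gamma$. Suppose that $\pi=\mathbb P(X-X'\in E)\in(0,1)$, and put $D(x)=\mathbb P(x-X'\in E)$. For every $\beta>0$,*

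$$
\mathbb P\{D(X)>\pi^{3/4-\beta}\mid X-X'\in E\}\le\pi^{\beta^2/4}.
$$

*Proof.* Apply the Ornstein–Uhlenbeck semigroup to the density $\pi^{-1}\mathbf 1_E(\sqrt2\,\cdot)$, obtaining densities $u_t$ for $t>0$. They are smooth, positive, even and bounded by $1/\pi$. By Prékopa's theorem they are log-concave.

Let $H(t)=\int u_t\log u_t\,d\gamma$, which is at most $\log(1/\pi)$. De Bruijn's identity and (A.9) give

$$
H'(t)=-\int\frac{\|\nabla u_t\|^2}{u_t}\,d\gamma\le-4H(t).
$$

When $e^{-2t}=1/2$, the density $u_t$ equals $u:=D/\pi$. Hence

$$
0\le\int u\log u\,d\gamma\le\tfrac14\log(1/\pi).
$$

Next, $\nabla\log D(x)=-w$, where $w=\mathbb E(X'\mid x-X'\in E)$. By Jensen's inequality,

$$
e^{\|w\|^2}\le\mathbb E(e^{\langle w,X'\rangle}\mid x-X'\in E)\le e^{\|w\|^2/2}/D(x).
$$

Thus $\|\nabla\log u\|^2\le2\log(1/D)$.

For $a\ge0$, let $\chi(a)=\log\int u^{1+a}d\gamma$. Then $\chi'(a)$ and $\chi''(a)$ are the mean and variance of $\log u$ under the law proportional to $u^{1+a}\gamma$. In particular, $\chi'(a)\ge\chi'(0)\ge0$. The Poincaré inequality for that law gives

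$$
\chi''(a)\le2\{\log(1/\pi)-\chi'(a)\}\le2\log(1/\pi).
$$

Since $\chi(0)=0$, we get $\chi(a)\le(a/4+a^2)\log(1/\pi)$.

The conditional law of $X$ is $u\gamma$. Markov's inequality applied to $u^a$ therefore bounds the probability in the lemma by $\pi^{a\beta-a^2}$. Take $a=\beta/2$. ∎

To prove the theorem, fix $\kappa'\in(\kappa,2/3)$ and put $\pi=n^{\kappa'-2}$. Since $\frac34(2-\kappa')>1$, we can fix $\beta>0$ with $\lambda:=\pi^{3/4-\beta}=o(1/n)$. A nonzero seminorm of a standard Gaussian vector has a continuous law. Hence some ball $E=\{\psi\le t\}$ satisfies $\mathbb P(X-X'\in E)=\pi$.

Use the family of Section A.1, with $z$ the labels of groups whose sizes differ by at most one. Call $i,i'$ *neighbors* if $Y_i-Y_{i'}\in E$. Call $i$ *light* if $D(Y_i-k\mathbf f_\sigma)\le\lambda$ for $k=1,\dots,K$. Let $W$ count the pairs of light neighbors in $\mathcal G_1\times\mathcal G_2$.

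For $(i,i')\in\mathcal G_1\times\mathcal G_2$, the vectors $Y_i-k\mathbf f_\sigma$ and $Y_{i'}-k\mathbf f_\sigma$ have the same difference as $Y_i$ and $Y_{i'}$. Their joint law is that of two subjects with multipliers $1-k$ and $2-k$, so Lemma A.1 applies to them.

Given $\alpha>0$, (A.1) lets us choose $c$ so that the factor $e^{C\tau\sqrt\ell}$ in that lemma is at most $n^\alpha$ whenever $\omega\le c\,\omega_+$. By Lemmas A.1 and A.2, the pair is then counted with probability at least

$$
n^{-\alpha}\pi-2Kn^{\alpha}\pi^{1+\beta^2/4}-(2K+1)n^{-3}.
$$

Fix $\alpha<\min(\kappa'-\kappa,\beta^2/8)$. Then $n^{-\kappa}\mathbb E_zW\to\infty$. Now fix signs $\sigma$ for which $\mu:=\mathbb E_z(W\mid\sigma)\ge\mathbb E_zW$.

Under this configuration the subjects are independent. Given the data of a light subject, any other subject is its neighbor with probability at most $\lambda$. Hence $\operatorname{Var}W\le(1+2n\lambda)\mu$. Also, the expected number of counted pairs with a neighbor outside the pair is at most $2n\lambda\mu=o(\mu)$. By the Chebyshev and Markov inequalities, with probability tending to one at least $\mu/2\ge n^\kappa$ counted pairs have no outside neighbor. These pairs are disjoint.

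By reducibility and induction, the linkage between two current clusters is at least the smallest singleton linkage between their members. While the members of such a pair are singletons, their mutual linkage is therefore strictly smaller than the linkage of either with any other cluster. So they are merged with each other first. At every stage they are either both singletons or in the same cluster, and the true partition never appears. ∎

### A.5 Proof of Theorem 4

Let $J=\dim\mathcal S_d^r(\triangle)\le C\omega_+^{-3/s}$, and let $f=g_k-g_{k'}$ with $k\ne k'$. Apply (C5) to $g_k$ and $g_{k'}$, and let $q$ be the difference of the two splines. Comparing the penalized fit to $\mathbf f$ with $q$ gives

$$
\|\mathbf f-S\mathbf f\|^2\le\|\mathbf f-\mathbf q\|^2+h\mathcal E(q)\le CN\omega_+^2 .
$$

By (C4), it follows that $A:=N^{-1}\|S\mathbf f\|_1\ge c\omega$ once $\omega/\omega_+$ exceeds a large constant.

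For standard normal $Z$, real $a$ and $v\ge0$,

$$
\mathbb E|a+vZ|-\mathbb E|vZ|\ge c\,\frac{a^2}{|a|+v},
$$

with $0/0=0$. Indeed, for $v=1$ the left side is even and convex in $a$ and has positive second derivative at zero. The general case follows by scaling.

The $j$th coordinate of $S(\varepsilon_i-\varepsilon_{i'})$ has variance $v_j^2=2(S^2)_{jj}$, so $N^{-1}\sum_jv_j\le\sqrt{2J/N}$. All within-group distances have the same mean. By Cauchy–Schwarz, the mean of a distance between groups $k$ and $k'$ exceeds it by at least

$$
\frac{cA^2}{A+\sqrt{2J/N}}\ \ge\ c\min\big\{\omega,\ \omega^2\sqrt{N/J}\big\}
\ \ge\ c\min\big\{\omega,\ (\omega/\omega_+)^2\sqrt{\ell/N}\big\}.
$$

Since $\omega_+/\sqrt{\ell/N}\to\infty$, this exceeds $8\sqrt{\ell/N}$ when the constant in the theorem is large enough.

Each $\widehat\Pi(i,i')$ is a $\sqrt{2/N}$-Lipschitz function of the standard Gaussian vector $(\varepsilon_i-\varepsilon_{i'})/\sqrt2$. By Gaussian concentration, it differs from its mean by more than $4\sqrt{\ell/N}$ with probability at most $2n^{-4}$.

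With probability at least $1-n^{-2}$, every within-group distance is therefore smaller than every between-group distance. Complete linkage then finishes all groups before joining any two of them. ∎
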